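# RELAY: Provably Bootstrapping a Sense of Direction in Sparse-Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Directed exploration requires knowing how far each achieved state is from a target that the agent has never visited. Diaz-Bone et al. (2025) found experimentally that a goal-conditioned critic supplies this information, but their guarantee for DISCOVER assumes an oracle for it. We prove that the oracle can be computed from the agent's own transitions. Suppose that optimal values are bilinear in known features of the state and the goal, and that every step can be repeated or undone in $\kappa$ steps. Suppose also that the agent roughly knows its distance to the start, as it does whenever it has a reset action. Then it can reach every target whose features are spanned by those of goals it has achieved, however inefficiently it achieved them. In deterministic environments with $A$ actions, the cost is a polynomial times $A^{2\kappa+1}$, and an exponent linear in $\kappa$ is necessary. Under discrete transition noise, the cost is quasi-polynomial for constant $\kappa$. Neither bound depends on the number of states or needs a simulator, Bellman completeness, an action gap or regularization. In contrast, the linearity assumed for DISCOVER leaves the problem exponentially hard once the oracle is removed.

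## 1 Introduction

In a sparse-reward task, the agent receives no signal about its target until the first success. Goal-conditioned reinforcement learning (RL) fills this silence with other tasks: the agent treats the states it has visited as goals and learns to reach them [1, 2]. In a large environment it can visit only a tiny fraction of the states, so it must decide which ones lead toward the target.

DISCOVER [3] makes this decision by scoring an achieved goal $g$ for achievability, novelty and relevance. Relevance is the critic's estimate of the value $V^\star(g,g^\star)$ of going from $g$ to the target $g^\star$. The central claim of that work is that this estimate can be bootstrapped from experience. Its theorem bounds the time to reach $g^\star$ independently of the volume of the goal space. However, the theorem assumes that commanding $g$ returns noisy feedback involving $V^\star(g,g^\star)$, which the authors describe as a generalization condition. A trajectory that ends at $g$ does not contain this number.

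We ask when the number can be computed. A natural attempt is to learn optimal values for achieved goals and extrapolate to the target. The obstacle is that optimal values for achieved goals are not observed either. Reaching $g$ reveals one route to it, and a shorter route may be hidden anywhere in an exponentially large space.

Our approach is to use **a trajectory as a curriculum**. If steps can be undone, consecutive states of a trajectory have nearly the same value function when viewed as goals. We show that a rough value function tells the agent where to look in order to compute the exact one. The exact function for one goal then serves as the rough function for the next, so errors do not accumulate.

Our contributions are:

1. We introduce RELAY, which computes the relevance oracle of DISCOVER and reaches the target at a cost independent of the number of states.
2. We prove exponential lower bounds when bilinearity is weakened to the assumption of [3], when the span condition is dropped, or when steps are expensive to undo. The last bound shows that our deterministic exponent is optimal up to a constant factor.
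3. We show that the span condition holds automatically for most targets drawn from the outcomes of any exploration policy, even when each outcome is exponentially unlikely.

## 2 Related Work

**Goal selection and curricula.** Go-Explore [4] and MEGA [5] return to achieved states and explore from there. Lim and Auer [6] and Tarbouriech et al. [7] give guarantees in environments with a reset action. Their bounds depend on the number of states, or assume a linear model of the transitions. Zheng et al. [8] analyze relabeling through a complexity measure of Bellman errors, which realizable optimal values need not keep small. Li et al. [9] analyze curricula of nearby regularized tasks, with bounds polynomial in the number of states. Rajaraman et al. [10] prove large gains from self-generated curricula for simulating semiautomata. To our knowledge, no earlier result derives the direction to an unvisited target from realizable optimal values and local reversibility.

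**RL with realizable optimal values.** Deterministic finite-horizon problems with a linear $Q^\star$ are tractable [11, 12], because the time index gives an order for backward induction. Our deterministic subroutine adapts the recursion of [12] to a setting without a time index. With a linear $V^\star$ and a simulator, TensorPlan [13] makes a number of queries with $A$ in the exponent. Exponential lower bounds, built on a hypercube, hold with polynomially many actions [14]. Polynomial bounds are known when $Q^\star$ and $V^\star$ are both linear and the learner can search globally over consistent pairs [15]. They are also known for regularized finite-horizon problems with a simulator [16].

**Tools.** The bilinear critic is the two-stream architecture of Schaul et al. [1]. Reusing distances after a goal moves is familiar from heuristic search [17], and weighting errors by a Lyapunov function from approximate linear programming [18]. We also use predictors that abstain on novel inputs [19], and the R-max argument [20] for returning to a state.

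## 3 Problem Setting

We consider a Markov decision process with a finite but arbitrarily large state space, $A\ge2$ actions and unknown transition probabilities $p$. Goals are states, and every step costs one. We write
$$v(s,g)=-V^\star(s,g)=\min_\pi\ \mathbb E_\pi[\text{number of steps from } s \text{ to } g].$$
We assume $v\le H$ for a known integer $H$, and set $D=v(s_0,g^\star)$.

Episodes begin at $s_0$ and end when the agent chooses. The environment may also have a *reset action*, which moves any state to $s_0$ and counts as a step in $v$. The agent observes each visited state $s$ with its features $\varphi(s),\phi(s)\in\mathbb R^d$. It is told $\phi(g^\star)$ and recognizes $g^\star$ on arrival. Its objective is to visit $g^\star$.

The agent starts with a replay buffer of episodes collected in any way. The states in the buffer are the *achieved goals*. The *parent* of an achieved goal $g\neq s_0$ is the state from which $g$ was first entered. This makes the achieved goals a tree rooted at $s_0$.

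## 4 RELAY

RELAY writes the target's features as $\phi(g^\star)=\sum_i c_i\phi(g_i)$, where the $g_i$ are achieved goals called *anchors*. If values are bilinear, then
$$v(s,g^\star)=\sum_i c_i\,v(s,g_i)\qquad\text{for every } s. \tag{1}$$
To evaluate the right side, RELAY keeps a linear critic for each anchor and each ancestor of an anchor. Let $K$ be the number of these goals.

The critic for $g$ uses its parent's critic as a *guide* $u$. When asked about a state at which its uncertainty $\sigma$ is large, it does not train on that state directly. It first climbs the score
$$\underbrace{\log\sigma(x)}_{\text{novelty}}\ -\ \lambda\underbrace{u(x)}_{\text{difficulty}}$$
to an approximate local maximum. There, the easier states nearby are much better known than $x$, so a short Bellman backup gives a reliable label for $x$.

**Algorithm 1 (RELAY).**

```
Query(g, s):                        estimates v(s, g); answers are cached
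    u ← Query(parent(g), ·), or the home estimate if g = s0
    while s is novel for the critic of g:
        x ← s
        while some y within k steps of x is preferred to x:  x ← y
        label x by a k-step backup, and refit the critic of g
    return the prediction of the critic at s

Main:
    x ← s0
    while g* is not a successor of x:
        x ← the successor y of x that minimizes Σ_i c_i Query(g_i, y)
```

The agent learns the transitions near $x$ by returning there and trying actions. Lemmas A.6 and A.8 specify "novel", "preferred" and the labels.

### 4.1 Theoretical Guarantee

**Informal Assumption 4.1** (formalized in Assumptions A.1–A.5).

1. *Bilinear values:* $v(s,g)=\varphi(s)^\top M\phi(g)$ for an unknown matrix $M$.
2. *Local reversibility:* each transition other than a reset can be repeated, and can be undone, in at most $\kappa$ expected steps.
3. *Home estimate:* at visited states, the agent knows $v(s,s_0)$ to within $\kappa$.
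4. *Span:* $\phi(g^\star)$ lies in the span of the features of the achieved goals.
5. *Discrete noise:* transition probabilities are multiples of $1/b$. Deterministic environments have $b=1$.

The analysis of DISCOVER assumes that one row, $v(s_0,\cdot)$, is linear in $\phi$ and that one column, $v(\cdot,g^\star)$, is linear in $\varphi$. Assumption 1 extends this to all rows and columns. Assumption 3 is automatic with a reset action, since then $v(s,s_0)\le1$, and in that case the agent receives no value feedback at all. When distances are symmetric, Assumption 3 asks for a rough version of DISCOVER's achievability term. Assumption 4 involves only features, so the agent can check it.

**Informal Theorem 4.2** (formalized in Theorem A.10). *Under these assumptions, RELAY evaluates $v(\cdot,g^\star)$ without feedback about the target, and reaches $g^\star$.*

- *In deterministic environments, it finds a shortest path within $5KdH\,A^{2\kappa+1}$ episodes of polynomial length.*
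- *In stochastic environments, it succeeds with probability $1-\delta$ within $N^{O(\kappa^2\log(Ab))}\log(2/\delta)$ steps, where $N$ is $K+d+H$ plus a logarithmic term.*

Many exponentially large environments have bilinear values. Take $n$ noisy mazes with $S$ states each, and let each action operate one maze. Hitting times add across mazes, so $S^n$ states need only $d=nS$. Permutations of $n$ items under adjacent swaps need $d=O(n^2)$, because distance counts discordant pairs. The features may be linearly scrambled and may contain arbitrary extra coordinates.

A reset action can be added to any such example. Attach a two-way corridor of $H$ states and put the start at its far end. The old values do not change, so the rank of $v$ grows by at most $2H$.

## 5 Results

We highlight four consequences, all proved in the appendix.

**Insight 1: The linearity assumed for DISCOVER does not provide direction.** There are deterministic environments with $\kappa=1$ in which $v(s_0,\cdot)$ is linear and known, $v(\cdot,g^\star)$ is linear, and the span condition holds. Every agent still needs $2^{\Omega(d)}$ steps in them. The same bound holds for fully bilinear values if the span condition fails (Theorem A.11(a, b)).

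**Insight 2: The exponent is the cost of undoing a step.** Equation (1) does not by itself make the problem easy. With all five assumptions in place, an agent can need $(A/\kappa)^{\Omega(\kappa)}$ steps (Theorem A.11(c)). The difficulty lies in finding the optimal values of goals that have *already been achieved*. In deterministic environments the worst-case exponent is therefore $\Theta(\kappa)$, while distance and dimension enter only polynomially.

**Insight 3: What can happen by accident can be done on purpose.** Draw the target from the distribution of final states of any exploration policy. After $d/\varepsilon$ episodes of that policy, the span condition holds with probability at least $1-\varepsilon$ (Proposition A.12). If a random walk mixes rapidly to the uniform distribution, this covers almost all targets.

**Insight 4: The deterministic guarantee is robust.** It tolerates inverse-polynomial misspecification. It also extends to nonlinear critics of bounded eluder dimension, with novelty measured by disagreement among the critics that fit the data (Proposition A.13).

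## 6 Conclusion

We showed that a sense of direction can be bootstrapped by passing value functions along the agent's own trajectories. This supports the central claim of [3] and identifies conditions under which it holds.

Several limitations remain. RELAY is a theoretical algorithm, and we prove nothing about critics trained by temporal differences. Its episodes can be polynomially longer than $H$. The stochastic bound is quasi-polynomial and relies on exact bilinearity and discrete noise. We do not know whether it can be made polynomial, or whether the home estimate can be dropped when there is no reset action.

## Appendix A: Proofs

### Notation

Let $\mathrm{Ball}_k(x)$ be the set of states reachable from $x$ in at most $k$ transitions of positive probability. To *expand* $x$ is to determine $p(\cdot\mid x,a)$ for all $a$. A *walk* is one run of the inner loop of Query, and its *positions* are the values taken by $x$.

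For a fixed goal $g$, we abbreviate $v=v(\cdot,g)$ and let $\tau$ be the hitting time of $g$. Define the Bellman operator by $(Tf)(g)=0$ and
$$(Tf)(s)=1+\min_a\sum_{s'}p(s'\mid s,a)f(s')\qquad(s\ne g).$$
It is nonexpansive in the supremum norm. We use the standard facts that $Tv=v$ and that policies greedy for $v$ are optimal [21].

### Assumptions

All numerical bounds below are known to the agent. Those involving $B\ge1$ are needed only for stochastic environments and for Proposition A.13(b).

**Assumption A.1** (Bilinear values). For all $s$ and $g$, $v(s,g)=\varphi(s)^\top M\phi(g)$. Moreover, $\|\varphi(s)\|_2\le1$ and $\|M\phi(g)\|_2\le B$.

**Assumption A.2** (Local reversibility). There is an integer $\kappa\in[1,H]$ such that $v(s,s')\le\kappa$ and $v(s',s)\le\kappa$ whenever $p(s'\mid s,a)>0$ for an action $a$ other than reset.

**Assumption A.3** (Home estimate). On visiting $s$, the agent knows a number $u_0(s)$ with $|u_0(s)-v(s,s_0)|\le\kappa$.

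**Assumption A.4** (Span). There are achieved goals $g_i$ with $\phi(g^\star)=\sum_ic_i\phi(g_i)$. Moreover, $\|c\|_1\le B$.

**Assumption A.5** (Discrete noise). Every transition probability is a multiple of $1/b$, for an integer $b\ge1$.

In particular, $|\mathrm{Ball}_k(x)|\le(Ab)^{k+1}$. Concatenating policies shows that $v$ satisfies the triangle inequality. Assumption A.2 therefore gives
$$|v(s,g)-v(s,\mathrm{parent}(g))|\le\kappa\quad\text{for all } s, \tag{2}$$
$$|v(s',g)-v(s'',g)|\le2\kappa\quad\text{if } s',s'' \text{ are successors of the same pair } (s,a). \tag{3}$$
For a reset, (3) holds because there is only one successor.

### Proof of Informal Theorem 4.2

The first three lemmas concern a fixed goal $g$, for which $v=\langle\varphi(\cdot),w\rangle$ with $w=M\phi(g)$. Because answers are cached, the guide is a single function $u$. The lemmas hold for every guide within the stated error, so its values may be chosen adaptively.

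In a deterministic environment, set $k=2\kappa+1$. A state is *novel* if its feature vector $\varphi$ lies outside the span of those of the labeled states. At other states, the critic predicts by linear extension of the labels. A state $y$ is *preferred* to $x$ if $y$ is novel and $u(y)\le u(x)-1$.

**Lemma A.6** (Deterministic sharpening). *Let $b=1$ and $|u-v|\le\kappa$. With labels given by (4) below, Query always returns $v(s)$ exactly. Over any sequence of queries, the walks have at most $4dH$ positions in total.*

*Proof.* Call $y$ an *exit* for $x$ if $y=g$ or $u(y)\le u(x)-1$. We claim that
$$v(x)=\min\{\,j+v(y):\ y\text{ is an exit for } x\text{ reachable in } j\le k\text{ steps}\,\}. \tag{4}$$
Every term is at least $v(x)$ by the triangle inequality. If $v(x)\le k$, then $y=g$ gives equality. Otherwise, let $y$ lie $k$ steps along a shortest path to $g$. Then
$$u(y)\le v(x)-k+\kappa\le u(x)+2\kappa-k=u(x)-1,$$
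so $y$ is an exit and gives equality.

The guide takes values in $[-\kappa,H+\kappa]$ and drops by at least one with each move. A walk therefore has at most $H+2\kappa+1\le4H$ positions.

At the last position $x$, every exit in $\mathrm{Ball}_k(x)$ is either $g$ or not novel. If earlier labels are exact, the values of these exits are known, so (4) gives an exact label. Since $x$ is novel, labeling it increases the dimension of the span. Hence there are at most $d$ walks. ∎

With noise, even an optimal policy can move away from the goal, so the guide no longer orders the states for backward induction. It does give a weighted norm in which backups contract at a rate independent of $H$. Set $\lambda=1/(25\kappa^2)$.

**Lemma A.7** (Contraction). *Let $|u-v|\le2\kappa$. Let $f(g)=0$, and suppose that for every $y\in\mathrm{Ball}_k(x)$,*
$$|f(y)-u(y)|\le2\kappa\quad\text{and}\quad|f(y)-v(y)|\le\eta\,e^{\lambda(u(y)-u(x))}.$$
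*Then $|(T^kf)(x)-v(x)|\le\eta\,e^{-\lambda(k/2-8\kappa)}$.*

*Proof.* Set $f=v$ outside the ball, which does not affect $(T^kf)(x)$. For $h\in\{f,v\}$, dynamic programming gives
$$(T^kh)(x)=\min_\pi\mathbb E_\pi[\,k\wedge\tau+h(s_{k\wedge\tau})\,],$$
where the trajectory $(s_t)$ starts at $x$. Let $\pi_h$ be the minimizer produced by dynamic programming. Evaluating each of the two problems under the other's policy yields
$$|(T^kf)(x)-v(x)|\le\eta\max_{h\in\{f,v\}}\mathbb E_{\pi_h}\big[e^{\lambda(u(s_k)-u(x))};\ \tau>k\big]. \tag{5}$$

Under $\pi_h$, the process $Z_t=t\wedge\tau+(T^{k-t}h)(s_{t\wedge\tau})$ is a martingale. Since $\|h-v\|_\infty\le4\kappa$, every $T^jh$ is within $4\kappa$ of $v$. By (3), each increment therefore lies, given the past, in an interval of length $10\kappa$. Hoeffding's lemma gives
$$\mathbb E\,e^{\lambda(Z_k-Z_0)}\le e^{100\kappa^2\lambda^2k/8}=e^{\lambda k/2}.$$

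We have $Z_0\le v(x)+4\kappa\le u(x)+6\kappa$. On $\{\tau>k\}$ we also have $Z_k\ge k+u(s_k)-2\kappa$. On that event, then,
$$u(s_k)-u(x)\le Z_k-Z_0-k+8\kappa.$$
Substituting into (5) proves the claim. ∎

We now specify the stochastic critic. Its parameters are
$$\epsilon=\frac1{4B},\qquad R=\frac{2B}{\epsilon}e^{\lambda(H+4\kappa)},\qquad m=\lceil2d\log_2(1+R^2)\rceil,\qquad k=\lceil16\kappa+50\kappa^2\log(4\sqrt m)\rceil.$$
It stores states $x_i$ with labels $\ell_i$ and scales $\sigma_i$. With $z_i=\varphi(x_i)/\sigma_i$, it computes
$$\Sigma=\frac{I}{4B^2}+\sum_iz_iz_i^\top,\qquad \hat w=\Sigma^{-1}\sum_i z_i\frac{\ell_i}{\sigma_i},\qquad\sigma(s)=\|\varphi(s)\|_{\Sigma^{-1}}.$$
Its prediction at $s$ is $\langle\varphi(s),\hat w\rangle$, and $s$ is *novel* if $\sigma(s)>\epsilon$. With $\nu(s)=\sigma(s)e^{-\lambda u(s)}$, a state $y$ is *preferred* to $x$ if $\nu(y)>2\nu(x)$.

To label $x$, let $f$ be the prediction clipped to $[u-2\kappa,u+2\kappa]$, with $f(g)=0$. The label is $(T^kf)(x)$, and its scale is the current value of $\sigma(x)$.

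**Lemma A.8** (Stochastic sharpening). *Let $|u-v|\le2\kappa$ and suppose that expansions are correct. Then Query always returns $v(s)$ to within $\epsilon$. Over any sequence of queries, the walks have at most $m(1+\log_2R)$ positions in total.*

*Proof.* *Length of a walk.* A walk starts with $\nu>\epsilon e^{-\lambda(H+2\kappa)}$, while $\nu\le2Be^{2\lambda\kappa}$ everywhere. Each move more than doubles $\nu$, so there are at most $\log_2R$ moves. At the last position, $\sigma(x)>\epsilon e^{-\lambda(H+4\kappa)}=2B/R$.

*Number of labels.* A new vector $z_i$ has norm one with respect to the current $\Sigma^{-1}$, so adding it doubles $\det\Sigma$. Also $\|z_i\|_2\le R/(2B)$. After $j$ labels, comparing the determinant with the trace gives $2^t\le1+tR^2$, where $t=j/d$. If $t\ge4$, then $t\le2^{t/2}$, and hence $t\le2\log_2(1+R^2)$. This bound also holds for $t<4$, since $R\ge2$. Thus $j\le m$.

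*Accuracy.* We show by induction that $e_i=(\ell_i-v(x_i))/\sigma_i$ satisfies $|e_i|\le1/(2\sqrt m)$. If this holds for the existing labels, then
$$\|\hat w-w\|_\Sigma=\Big\|\sum_iz_ie_i-\frac{w}{4B^2}\Big\|_{\Sigma^{-1}}\le\|e\|_2+\frac{\|w\|_2}{2B}\le1. \tag{6}$$
So the prediction error at every $y$ is at most $\sigma(y)$. Clipping cannot increase it, because the clipping interval contains $v(y)$.

At the last position $x$ of a walk, every $y\in\mathrm{Ball}_k(x)$ satisfies $\sigma(y)\le2\sigma(x)e^{\lambda(u(y)-u(x))}$. Lemma A.7 with $\eta=2\sigma(x)$ bounds the error of the new label by $2\sigma(x)/(4\sqrt m)$. This completes the induction. Query returns only when $\sigma(s)\le\epsilon$, so (6) gives the claimed accuracy. ∎

The next lemma implements expansions without a simulator.

**Lemma A.9** (Returning). *Let $L\ge1$, $r=\lceil8\kappa^2\log(2L)\rceil$ and $n_0=\lceil2b^2\log(4(Ab)^{L+r+2}/\delta)\rceil$. Suppose that at most $E$ states are requested adaptively, each with a path of at most $L$ possible transitions from $s_0$. With probability at least $1-\delta$, all of them can be expanded correctly using*
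$$O\big(EL(Ab)^{r+2}n_0\big)$$
*episodes of length at most $Lr+1$.*

*Proof.* Call a state *modeled* once we have recorded $n_0$ samples of each of its actions. Its model is obtained by rounding the empirical frequencies to multiples of $1/b$.

We will record samples only in $\mathrm{Ball}_{L+r}(s_0)$, and we may regard them as drawn in advance, independently of all other transitions. By Hoeffding's inequality, a given probability is rounded incorrectly with probability at most $2e^{-n_0/(2b^2)}$. A union bound shows that all models are correct with probability at least $1-\delta/2$. Condition on samples for which this holds.

Consider a request with path $x_0=s_0,\dots,x_n$. Let $\mathcal U$ consist of the path and all states reachable from it in at most $r$ transitions out of modeled states. This set can only grow during the request, and always $|\mathcal U|\le(L+1)(Ab)^{r+1}$.

While $x_n$ is unmodeled, run the policy that maximizes the probability of reaching an unmodeled state within $Lr$ steps without leaving $\mathcal U$. Dynamic programming on the modeled states computes this policy. On arrival, record a sample of the least-sampled action and end the episode.

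We claim that each episode records a sample with probability at least $1/2$. Consider the optimal policy from $x_i$ to $x_{i+1}$. Under it, the stopped process $t+v(s_t,x_{i+1})$ is a martingale that starts at a value of at most $\kappa$. By (3), its increments lie in intervals of length $2\kappa$. Since $r\ge2\kappa$, the Azuma–Hoeffding inequality gives
$$\Pr(\tau>r)\le\exp\Big(-\frac{(r-\kappa)^2}{2\kappa^2r}\Big)\le e^{-r/(8\kappa^2)}\le\frac1{2L}.$$
Chaining these policies completes every stage within $r$ steps with probability at least $1/2$. Such a trajectory ends at the unmodeled state $x_n$, and it stays in $\mathcal U$ up to and including its first unmodeled state. The computed policy does at least as well, which proves the claim.

At most $U=E(L+1)(Ab)^{r+1}An_0$ samples are recorded over all requests. Since $U\ge\log(2/\delta)$, a Chernoff bound shows that $O(U)$ episodes suffice with probability at least $1-\delta/2$. ∎

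**Theorem A.10.** *Let Assumptions A.1–A.5 hold.*

*(i) If $b=1$, RELAY finds a shortest path from $s_0$ to $g^\star$ using at most $5KdH\,A^{2\kappa+1}$ episodes, each of length $O(\kappa KdH)$.*

*(ii) For any $b$ and $\delta\in(0,1)$, RELAY visits $g^\star$ with probability at least $1-\delta$ within $N^{O(\kappa^2\log(Ab))}\log(2/\delta)$ steps, where $N=K+d+H+\log B$.*

*In both cases, the number of arithmetic operations is polynomial in the stated bounds.*

*Proof.* Suppose for now that expansions are correct. We argue by induction down the tree of goals. The root has a valid guide by Assumption A.3. If a parent's answers are exact, (2) makes them a guide of error at most $\kappa$ for each child. If they have error at most $\epsilon\le1$, the guide has error at most $2\kappa$. Calls to a guide change only the critics of ancestors. Hence Lemma A.6 in case (i), or Lemma A.8 in case (ii), applies to all $K$ goals.

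By (1), Main knows $v(\cdot,g^\star)$ exactly in case (i), and to within $\|c\|_1\epsilon\le1/4$ in case (ii). By the Bellman equation, every $x\ne g^\star$ has a successor whose value is smaller by at least one. In case (i), Main therefore follows a shortest path. In case (ii), each of its moves lowers the value by at least $1/2$, so it stops within $2D$ moves. When it stops, $g^\star$ has been observed as a successor, and so has been visited.

Let $W$ bound the total number of walk positions. We may take $W=4KdH$ in case (i) and $W=Km(1+\log_2R)$ in case (ii). Each position is either a state queried by Main or lies in the $k$-ball of an earlier position. Every state that must be expanded therefore comes with a path from $s_0$ of length at most $L=\lceil2H+1+kW\rceil$.

In case (i), the agent explores the ball of a position by replaying its path and appending each of the $A^k$ action sequences. Main needs another $AD$ episodes. The total is at most $4KdHA^k+AD\le5KdHA^k$.

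In case (ii), the agent expands each ball layer by layer, making at most $E=W(Ab)^{k+1}+2H+1$ requests. The quantities $m$, $W$ and $L$ are polynomial in $N$, and both $k$ and $r$ are $O(\kappa^2\log N)$. Lemma A.9 now gives the correctness of the expansions and the bound on steps.

All computation consists of linear algebra in dimension $d$ and dynamic programming on explored states. ∎

### Lower Bounds

**Theorem A.11.** *Let $n\ge1$ and $q\ge3$. For each condition below, there is a family of deterministic environments with $A,d=\Theta(nq)$ and $H=O(n)$ that satisfies Assumptions A.2 and A.3. On a uniformly random member of the family, every agent visits $g^\star$ within $t$ steps with probability at most $t/(q-1)^n$.*

*(a) $\kappa=1$, $v$ is symmetric, $v(s_0,\cdot)$ is linear in $\phi$, $v(\cdot,g^\star)$ is linear in $\varphi$, and the span condition holds.*

*(b) $\kappa=1$, and $v$ is symmetric and bilinear.*

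*(c) $\kappa=23n$, there is a reset action, $v$ is bilinear, and the span condition holds with $K=O(n)$.*

*Proof.* Each environment contains the grid $X=\{0,\dots,q-1\}^n$, with Hamming distance $\rho$, and has a secret $\theta\in\{1,\dots,q-1\}^n$. At $x\in X$, the agent can set any one coordinate to any value. It can also try a *door*, which leads to $g^\star$ if $x=\theta$ and otherwise does nothing. Unspecified actions do nothing.

Let $\psi$ encode $x\in X$ by concatenating the one-hot vectors of its coordinates, and let it give every other state a coordinate of its own. On $X$, the constants and all functions $\rho(\cdot,y)$ are linear in $\psi$. We use the fact that a matrix whose columns are linear in $\varphi$ and whose rows are linear in $\phi$ has the form $\varphi(s)^\top M\phi(g)$.

In each construction, nothing observed before reaching $g^\star$ depends on $\theta$, except that the doors tried so far have failed. Fix the agent's random seed. It then tries a fixed sequence of doors until one opens, which gives the probability bound. It remains to construct the environments.

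*(a) and (b).* Let $s_0=0\in X$, and add a move from $g^\star$ back to $\theta$. Distances are symmetric, $\kappa=1$, and $v(x,g^\star)=\rho(x,\theta)+1$. Moreover $v(s_0,g^\star)=n+1$ for every $\theta$, so the exact home estimate reveals nothing. For (b), take $\varphi=\phi=\psi$. For (a), take $\varphi=\psi$ and let $\phi(g)$ be the scalar $v(s_0,g)$, padded with zeros. Any neighbor of $s_0$ is then an anchor.

*(c).* Add three junctions $j_0,j_1,j_2$, a separate start $s_0$, and a reset action. With $\ell=2n+1$, add the following one-way connections:

- corridors of length $\ell$ from $j_0$ to $j_1$ and from $j_0$ to $j_2$;
- corridors of length $n$ from $j_1$ to $0\in X$ and from $j_2$ to $0\in X$;
- single steps $g^\star\to j_1$, $g^\star\to j_2$, $j_1\to j_0$ and $j_2\to j_0$;
- an entrance corridor of length $11n$ from $s_0$ to $j_0$.

Outside the entrance, every state reaches $j_0$ within $2n+3$ steps and is reached from $j_0$ within $4n+2$ steps. A reset therefore never shortens a route between such states. All distances are at most $23n$, which gives Assumption A.2.

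We claim that, for every $s$,
$$v(s,g^\star)+v(s,j_0)=v(s,j_1)+v(s,j_2). \tag{7}$$
At the four special states, the values are:

| $s$ | $v(s,g^\star)$ | $v(s,j_0)$ | $v(s,j_1)$ | $v(s,j_2)$ |
|---|---|---|---|---|
| $g^\star$ | $0$ | $2$ | $1$ | $1$ |
| $j_0$ | $2\ell$ | $0$ | $\ell$ | $\ell$ |
| $j_1$ | $\ell$ | $1$ | $0$ | $\ell+1$ |
| $j_2$ | $\ell$ | $1$ | $\ell+1$ | $0$ |

From any other state, shortest routes to all four pass first through the same special state. All four values then shift by the same amount, which proves (7).

For a fixed goal $g$, the function $x\mapsto v(x,g)$ on $X$ is $\rho(x,g)$ if $g\in X$. It is constant if $g$ is in the entrance, and otherwise it is $\rho(x,\theta)$ plus a constant. For a fixed $s\notin X$, the function $y\mapsto v(s,y)$ on $X$ is $\rho(0,y)$ plus a constant. Hence all rows and columns are linear in $\psi$.

Take $\varphi=\phi=\psi$, except that $\phi(g^\star)=\psi(j_1)+\psi(j_2)-\psi(j_0)$. By (7), the rows remain linear, so $v$ is bilinear. Two episodes of length $O(n)$, which do not depend on $\theta$, achieve the three anchors. ∎

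### Extensions

**Proposition A.12.** *Run any exploration policy for $n$ independent episodes of length $L_0$, and draw $g^\star$ independently from the distribution of their final states. With probability at least $1-d/(n+1)$, the span condition holds with $\|c\|_1\le d$ and $K\le dL_0+1$.*

*Proof.* Consider the $n+1$ goal feature vectors. Choose uniformly among the subsets of them that form a basis of their span with maximum volume. By Cramer's rule, every vector has coefficients in $[-1,1]$ in this basis, which is the barycentric spanner of [22]. By exchangeability, the target belongs to the basis with probability at most $d/(n+1)$. Otherwise the basis supplies at most $d$ anchors. Each has depth at most $L_0$ if we define parents by a shortest-path tree of the buffer's transitions, for which (2) holds equally. ∎

**Proposition A.13.** *Let $b=1$, and let Assumptions A.2 and A.3 hold. The episode bound of Theorem A.10(i) extends to both of the following cases.*

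*(a) Equation (1) holds, and the value functions of the $K$ goals lie in a known class $\mathcal F$ of eluder dimension at most $d$ at scale zero [23]. That is, a sequence of states has length at most $d$ if each state in it separates two members of $\mathcal F$ that agree on all earlier states.*

*(b) Assumption A.4 holds, and Assumption A.1 holds up to an additive error*
$$\zeta<\min\Big\{\frac1{8\sqrt{m'}},\ \frac1{2+2\|c\|_1}\Big\},\qquad m'=\lceil2d\log_2(1+16B^2)\rceil.$$
*In this case, $m'$ replaces $d$ in the bound.*

*Proof.* Lemma A.6 uses only two properties of the critic: its predictions at states that are not novel are exact, and the number of labels is bounded.

For (a), call a state novel if the members of $\mathcal F$ that fit the labels disagree on it. Both properties follow from the definitions.

For (b), use ridge regression with $\Sigma=I/(16B^2)+\sum_i\varphi(x_i)\varphi(x_i)^\top$, and call $s$ novel if $\|\varphi(s)\|_{\Sigma^{-1}}>1$. The determinant argument of Lemma A.8, with $R=4B$, allows at most $m'$ labels. As in (6), the error at any other state is at most $\sqrt{m'}\zeta+1/4+\zeta<1/2$. Distances are integers, so rounding makes the prediction exact. Finally, (1) holds up to an error of $\zeta(1+\|c\|_1)<1/2$, and rounding again recovers $v(s,g^\star)$. ∎
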